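# Star-shaped level sets without Minty solutions and the oracle complexity of stationary points

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $K$ be a convex body in the unit ball of $\mathbb R^n$, and let $f:K\to\mathbb R$ be $1$-Lipschitz with $f+\frac12|\cdot|^2$ convex. If the Minty variational inequality associated with $f$ has a solution, then the level sets of $f$ are star-shaped with respect to one common point. We assume only that each level set is star-shaped, with an unknown centre that may change with the level. We prove that a point within distance $\varepsilon$ of an $\varepsilon$-stationary point can be found deterministically with at most $C_n(\log\frac1\varepsilon)^{(n+3)^3/6}$ calls to a first-order oracle. We also prove that the exponent must grow with $n$. For smooth functions of this class on the unit ball, $n\ge2$ and small $\varepsilon$, every randomized method needs at least $c_n(\log\frac1\varepsilon/\log\log\frac1\varepsilon)^{n-1}$ calls. It needs at least $2^{n-1}-1$ calls when $\log\frac1\varepsilon\ge Cn^3$. All the bounds count oracle calls only.

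**Key words:** Minty variational inequality, Star-shaped level sets, Generalized convexity, Oracle complexity, Cutting planes, Selection lemma.

**Math. Subject Classification:** 90C26, 90C60, 49J40, 52A30.

## 1 Introduction

A variational inequality (for short, VI) of Minty type [1], whose operator is the derivative of a function $f$, is solvable only when $f$ has a special geometry. Crespi, Ginchev and Rocca [2] showed that, for radially lower semi-continuous $f$ on a convex set, the solutions are the points from which $f$ increases along rays. They deduced that the level sets of $f$ are then star-shaped (for short, st-sh), and they pointed to the functions with st-sh level sets as a generalization of the quasi-convex ones.

A solution of the VI gives more than this shape, namely a centre common to all the level sets. Since the VI serves to approach an optimization problem, one would like to know which of the two properties makes that problem tractable. We show that the shape alone gives polylogarithmic oracle complexity in each fixed dimension, and that it does not give polynomial dependence on the dimension.

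We write $B(z,\rho)$ for a closed Euclidean ball in $\mathbb R^n$ and put $\mathbf B=B(0,1)$. The kernel of a set $S$ is $\ker S=\{c\in S:[c,x]\subseteq S\ \forall x\in S\}$, and $S$ is st-sh iff $\ker S\ne\emptyset$. The set $K\subseteq\mathbf B$ is a known compact convex set with nonempty interior. For $f:K\to\mathbb R$ we put $\mathrm{lev}_\lambda f=\{x\in K:f(x)\le\lambda\}$, and $f'_-$ denotes the lower Dini directional derivative. The Minty problem asks for $x^*\in K$ such that

$$GMVI(f',K)\qquad\qquad f'_-(x,\,x^*-x)\le0,\quad\forall x\in K .$$

For continuous $f$, by [2, Theorem 2.1], $x^*$ is a solution iff it belongs to the kernel of every nonempty level set.

We denote by $\mathcal S(K)$ the class of functions $f:K\to\mathbb R$ such that

1. $f$ is $1$-Lipschitz and $f+\frac12|\cdot|^2$ is convex;
2. every nonempty level set of $f$ is st-sh.

Any function with a Lipschitz gradient satisfies the first condition after division by a constant. An *oracle call* at $x\in\operatorname{int}K$ returns $f(x)$ and a subgradient of $f+\frac12|\cdot|^2$ at $x$. For smooth $f$ this amounts to the value and the gradient, and we then allow calls on all of $K$.

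A point $p\in K$ is *$\varepsilon$-stationary* if it solves the approximate Stampacchia VI

$$f'_-(p,\,x-p)\ge-\varepsilon|x-p|,\quad\forall x\in K .$$

An *$\varepsilon$-solution* is a point of $K$ within distance $\varepsilon$ of an $\varepsilon$-stationary point. We assume $0<\varepsilon\le1/3$ and put $L=\log(1/\varepsilon)$.

Two extreme cases are known. When a Minty solution exists, approximate Stampacchia solutions can be found with a number of calls polynomial in $n$ and $L$. This is due to Anagnostides, Farina, Sandholm and Zhang [3] for Lipschitz operators, and to Soleymani, Farina and Jaillet [4] for resolvent oracles. The work on star-convex [5] and star quasi-convex [6] functions also assumes a common centre. With no assumption on the level sets, smooth functions on a square already need $\Theta(\varepsilon^{-1/2})$ calls for deterministic methods [7, 8]. We know of no earlier bound that exploits st-sh level sets with unrelated centres.

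We prove that an $\varepsilon$-solution for $f\in\mathcal S(K)$ can be found with at most $C_nL^{(n+3)^3/6}$ calls (Theorem 4.1). This yields global minimization when the approximately stationary points are nearly optimal (Corollary 4.1). For $K=\mathbf B$, $n\ge2$ and small $\varepsilon$, we prove that $c_n(L/\log L)^{n-1}$ calls are necessary, even for smooth functions and randomized methods (Theorem 5.1 and Corollary 5.1). In particular, no bound polynomial in $n$ and $L$ holds on $\mathcal S(\mathbf B)$. The upper bound uses a rule obtained from the minimax theorem, and we claim nothing about its arithmetic cost.

The difficulty is that a cutting plane is valid only for the centre of one level, so it may be useless once the function value has improved. Our method instead predicts a point that would lie in the convex hull of future centres, and evaluates $f$ near it in advance.

Several ingredients come from other work. Cuts obtained from proximal points appear in [4]. The prediction uses the second selection lemma [9] and a halving argument from the same-type lemma [10]; the resulting configurations resemble those in Pach's selection theorem [11, 12]. Removing correlations by conditioning is an idea used in [13], and predicting at a randomly chosen time is used in [14]. The lower bound reveals random directions one at a time, in the manner of [15].

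## 2 Star-shaped level sets and separation of their kernels

The next example shows that st-sh level sets do not imply the solvability of the Minty problem.

**Example 2.1** Let $\gamma(s)=(1-s,0)$ for $0\le s\le1$ and $\gamma(s)=(0,s-1)$ for $1\le s\le2$. On $\mathbb R^2$ put
$$f(x)=\min_{0\le s\le 2}\max\{s,\,10|x-\gamma(s)|\}.$$
The set $\mathrm{lev}_\lambda f$ is the $\lambda/10$-neighbourhood of $\gamma([0,\min(\lambda,2)])$. It is convex for $0\le\lambda\le1$, and it is a union of two convex sets containing the origin for $\lambda>1$. The only minimizer is $(1,0)$. Since $f(0,1)\le2$ and $f(\frac12,\frac12)\ge5$, the function does not increase along rays starting there.

The centres of different levels still satisfy one relation. If $\lambda_0\ge\dots\ge\lambda_k$ and $c_j\in\ker\mathrm{lev}_{\lambda_j}f$, then induction on $k$ gives

$$\operatorname{conv}\{c_0,\dots,c_k\}\subseteq\mathrm{lev}_{\lambda_0}f. \tag{1}$$

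In this section we turn (1) into a source of cutting planes. Fix $f\in\mathcal S(K)$. In Sections 2 and 4 the constants in $O(\cdot)$ may depend on $n$. Put

$$\theta=\frac{\varepsilon^2}{64},\qquad\gamma=\frac{\theta}{n+1},\qquad h=\frac{\gamma}{1000},\qquad\tau=h^2,\qquad r=\frac{\varepsilon}{64}.$$

For $y\in2\mathbf B$ and $\lambda\in\mathbb R$, consider on $K$ the functions

$$\Phi_y(x)=f(x)+|x-y|^2,\qquad\Phi_{\lambda,y}(x)=\max\{f(x)-\lambda,0\}+|x-y|^2 .$$

Both are $1$-strongly convex and have oscillation at most $11$. The oracle provides their values and subgradients.

The centre of gravity method minimizes a convex function on $K$, with $t$ calls, up to $(1-1/e)^{t/n}$ times its oscillation [16, Theorem 2.1]. Hence $O(L)$ calls give a point $\tilde p$ whose value is within $\tau^2/2$ of the minimum. By strong convexity, $|\tilde p-p|\le\tau$, where $p$ is the minimizer.

Put $\psi_\lambda(y)=\min_K\Phi_{\lambda,y}$. This function is nonincreasing in $\lambda$ and vanishes on $\mathrm{lev}_\lambda f$. The minimizer $p(y)$ is the proximal map of a convex function evaluated at $2y$, so it is $2$-Lipschitz in $y$. Hence $\psi_\lambda$ has the $6$-Lipschitz gradient $2(y-p(y))$.

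**Definition 2.1** To *test* $y\in2\mathbf B$ means to compute $\tilde p$ for $\Phi_y$, and to stop with output $\tilde p$ if $|\tilde p-y|\le\varepsilon/4$. To *mark* $y$ means to test it and, if the method does not stop, to record $\tilde p$ and $f(\tilde p)$.

The minimizer $p$ of $\Phi_y$ satisfies $f'_-(p,x-p)\ge-2|p-y|\,|x-p|$ for all $x\in K$. Therefore the output of a test is always an $\varepsilon$-solution. If $q$ has been marked and $\lambda$ does not exceed the recorded value $f(\tilde p)$, then

$$\psi_\lambda(q)\ge\min_K\Phi_q-f(\tilde p)\ge|\tilde p-q|^2-\tau^2/2\ge3\theta. \tag{2}$$

**Remark 2.1** Suppose that $x^*$ solves $GMVI(f',K)$, and let $p$ minimize $\Phi_y$. Since $f$ does not increase on the way from $p$ to $x^*$, we get $\langle y-p,x^*-y\rangle\le-|y-p|^2$. So every test that does not stop separates $y$ from $x^*$ with a margin. A cutting plane method then finds an $\varepsilon$-solution with a number of calls polynomial in $n$ and $L$. This is the argument of [4].

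Our method proceeds in *rounds* $s=1,2,\dots$. At the beginning of each round it marks finitely many points; in the first round these include the origin. We then denote by $\lambda_s$ the least value recorded so far, and by $x_s$ a recorded point with that value. Thus $\lambda_1\ge\lambda_2\ge\cdots$. We fix a point $c_s\in\ker\mathrm{lev}_{\lambda_s}f$, which the method does not know.

**Definition 2.2** A *challenge* consists of rounds $s_0\le\dots\le s_k$ whose levels are already fixed, where $0\le k\le n$, points $w_0,\dots,w_k\in2\mathbf B$, and a point $q\in\operatorname{conv}\{w_0,\dots,w_k\}$ that was marked no later than round $s_0$.

By (1) and (2), the equalities $w_j=c_{s_j}$ cannot all hold. The next lemma finds one that fails.

**Lemma 2.1** Given a challenge, $O(L^2)$ calls suffice either to stop with an $\varepsilon$-solution, or to find an index $j$ and a unit vector $a$ with

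$$\langle a,\,c_{s_j}-w_j\rangle\le-r. \tag{3}$$

**Proof** Choose points $y_0=q,\ y_1,\dots,\ y_k=w_k$ and $y_{k+1}=x_{s_k}$ such that $y_j\in[y_{j+1},w_j]$ for $0\le j\le k$. Put $\theta_j=2\theta-j\gamma$. Each computed value of a function $\psi_\lambda$ exceeds the true one by a number in $[0,\tau]$.

Let $j\le k$ be the largest index for which the computed value of $\psi_{\lambda_{s_j}}(y_j)$ exceeds $\theta_j$. It exists by (2). Write $\lambda=\lambda_{s_j}$ and

$$\varphi(t)=\psi_\lambda\big(y_{j+1}+t(w_j-y_{j+1})\big),\qquad0\le t\le1 .$$

Then $|\varphi'|\le24$, and $\varphi'$ is $96$-Lipschitz.

We have $\varphi(0)\le\theta_j-\gamma$. For $j<k$ this follows from the maximality of $j$ and the monotonicity of $\psi_\lambda$ in $\lambda$, and for $j=k$ we have $\varphi(0)=0$. At the parameter $t_j$ of $y_j$ we have $\varphi(t_j)\ge\theta_j-\tau$. Hence $t_j\ge\gamma/48$.

Bisection on $[0,t_j]$, with $O(L)$ evaluations, gives $t<t'$ such that
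$$h/2<t'-t\le h,\qquad\varphi(t)\le\theta_j,\qquad\varphi(t')\ge\theta_j-\tau .$$
Consequently

$$\theta/2\le\varphi(t)\le2\theta,\qquad\varphi'(t)\ge-\frac{2\tau}{h}-96h\ge-\frac{\theta}{10}.$$

Let $y$ be the point with parameter $t$, let $p$ minimize $\Phi_{\lambda,y}$, and put $v=y-p$. Then $|v|\le\sqrt{2\theta}<\varepsilon/5$. Now test $y$. If $f(p)>\lambda$, then $p$ is a local, hence global, minimizer of $\Phi_y$, and the test stops the method.

So, if the method does not stop, $f(p)\le\lambda$. Then $|v|^2=\varphi(t)$, and $p$ is a point of $\mathrm{lev}_\lambda f$ nearest to $y$. Since $[p,c_{s_j}]\subseteq\mathrm{lev}_\lambda f$, we get $\langle v,c_{s_j}-p\rangle\le0$. Therefore

$$\langle v,c_{s_j}-y\rangle\le-\theta/2,\qquad\langle v,y-w_j\rangle=-\tfrac12(1-t)\varphi'(t)\le\theta/20 .$$

The computed approximation $\tilde v$ of $v$ satisfies $|\tilde v-v|\le\tau$. Hence $\langle\tilde v,c_{s_j}-w_j\rangle\le-\theta/4$ and $|\tilde v|\le2\sqrt\theta$. The vector $a=\tilde v/|\tilde v|$ satisfies (3). □

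We call the pair $(a,w_j)$ a *cut for round* $s_j$.

## 3 Prediction of a point of a future convex hull

A challenge requires a point marked before the rounds involved. This section, in which $f$ plays no role, shows how to choose such points.

**Definition 3.1** Let $q\in\mathbb R^k$, and let $h_0,\dots,h_k$ be nonconstant affine functions vanishing at $q$. Put $C_j=\{x:h_i(x)<0\ \forall i\ne j\}$. These data form a *frame* iff $q\in\operatorname{conv}\{x_0,\dots,x_k\}$ for some points $x_j\in C_j$. We call $q$ the *apex*, the sets $C_j$ the *cells*, and the hyperplanes $\{h_j=0\}$ the *walls* of the frame.

**Lemma 3.1** The apex of a frame belongs to $\operatorname{conv}\{x_0,\dots,x_k\}$ for every choice of $x_j\in C_j$.

**Proof** The tuples with this property form a nonempty, relatively closed subset of the convex set $C_0\times\dots\times C_k$. The apex is never in the convex hull of the points other than $x_j$, since $h_j<0$ there. By Carathéodory's theorem, whenever the property holds, the points are affinely independent and $q$ is interior to their simplex. So the subset is also open, and it is the whole product. □

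We use the second selection lemma ([9]; [17, Theorem 9.2.1]) in the following form. For $k\ge1$ and $\alpha>0$ there is $\gamma>0$ such that, among any $\alpha\binom{\nu}{k+1}$ simplices spanned by a $\nu$-point set in $\mathbb R^k$, at least $\gamma\binom{\nu}{k+1}$ have a common point. If the set is in general position, any given point lies on the boundary of only $O_k(\nu^k)$ of its simplices [17, Lemma 9.1.2].

**Lemma 3.2** For $k\ge1$ and $\alpha>0$ there is $\beta>0$ with the following property. Let $\mu=\mu_0\otimes\dots\otimes\mu_k$ be a product of probability measures on a finite family of full-dimensional cubes in $\mathbb R^k$. Let $\pi\le\mu$ be a nonnegative measure of total mass at least $\alpha$. Then some frame satisfies

$$\pi\{(Q_0,\dots,Q_k):Q_j\cap C_j\ne\emptyset\ \forall j\}\ge\beta .$$

**Proof** The set $E$ of tuples on which $\pi\ge\alpha\mu/2$ has $\mu(E)\ge\alpha/2$.

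For large $\nu$, choose disjoint $\nu$-point sets $Y_0,\dots,Y_k$ whose union is in general position. Each point is labelled by a cube that contains it in its interior. We arrange that the distribution of the labels in $Y_j$ tends to $\mu_j$ as $\nu\to\infty$. Then at least $\alpha\nu^{k+1}/4$ tuples in $Y_0\times\dots\times Y_k$ have their labels in $E$. By the selection lemma, some point $q$ is interior to at least $\gamma\nu^{k+1}$ of the corresponding simplices, where $\gamma>0$ depends only on $k$ and $\alpha$.

Replace the points by small disjoint balls inside their cubes, so small that these simplices keep $q$ in their interior when the vertices move in the balls. Spreading the mass uniformly gives absolutely continuous probability measures $\sigma_j$. Their product $\sigma$ gives mass at least $\gamma$ to the set $G$ of tuples that have labels in $E$ and contain $q$ in their convex hull.

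Call a product $Z_0\times\dots\times Z_k$ of Borel sets *separated* if, for each $j$, some nonconstant affine function vanishing at $q$ is negative on all $Z_i$ with $i\ne j$. We claim that every product contains a separated product with at least $2^{-k(k+1)}$ of its mass.

Indeed, fix $j$. By the Borsuk–Ulam theorem, some hyperplane through $q$ bisects $k-1$ of the $k$ measures $\sigma_i|_{Z_i}$, $i\neq j$. Restrict these $k$ factors to an open side that carries at least half of the remaining measure. This keeps at least $2^{-k}$ of the mass. Doing so for $j=0,\dots,k$ proves the claim.

The complement of a subproduct in a product is a disjoint union of $k+1$ products. Iterating the claim $t$ times, we cover all but $(1-2^{-k(k+1)})^t$ of the mass by at most $(k+2)^t$ separated products. Choose $t=t(k,\alpha)$ so that the uncovered mass is at most $\gamma/2$. Then one separated product meets $G$ in mass at least $\beta_1=\gamma/(2(k+2)^t)$.

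The affine functions of this product define a frame with $Z_j\subseteq C_j$. For large $\nu$, the tuples of $E$ whose cubes meet the respective cells have $\mu$-measure at least $\beta_1/2$. So we may take $\beta=\alpha\beta_1/4$. □

In the next lemma an array is revealed row by row. The set $\Lambda$ stays hidden, and it may be chosen after all the predictions have been made.

**Lemma 3.3** For $k\ge1$ and $0<\delta<1$ there are $\eta\in(0,1)$ and $A>0$ with the following property. Let $\mathcal Q$ be a nonempty family of at most $e^H$ full-dimensional cubes in $\mathbb R^k$, where $H\ge1$. Let $W\ge1$ be an integer, and put $b=\lceil AH\rceil$ and $N=b^k$.

There is a rule that assigns to the first $u-1$ rows of an $N\times W$ array of cubes from $\mathcal Q$ a list $\mathcal L_u$ of at most $ANWH$ frames, such that the following holds. For every array and every set $\Lambda$ of at least $\delta NW$ positions, there are a row $u_0$ and a frame in $\mathcal L_{u_0}$ with the property:

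(∗) for each $j=0,\dots,k$, some row $u\ge u_0$ contains at least $\eta W$ positions of $\Lambda$ whose cubes meet $C_j$.

**Proof** Call an array together with a set $\Lambda$ an *instance*. Call a rule *simple* if each of its lists consists of one frame, and say that it *wins* an instance if the conclusion holds. We first show that, for every probability distribution on the instances, some simple rule wins with probability at least $p$, where $p>0$ depends only on $k$ and $\delta$.

For $0\le j\le k$, partition the rows into consecutive *blocks of order* $j$, each with $b^j$ rows. Choose $u_0$ uniformly and independently of the instance. Let $\Gamma_j$ be the block of order $j$ containing $u_0$. Given $u_0$, choose independent uniform positions $\xi_j$ in the rows of $\Gamma_j$, and let $X_j$ be the cube at $\xi_j$. Let $\mathcal P$ consist of $u_0$ and the rows before $u_0$.

Let $G$ be the event that every $\xi_j$ belongs to $\Lambda$ and to a row $u\ge u_0$. We claim that

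$$\Pr(G)\ge\alpha:=\frac\delta2\Big(\frac{\delta}{2k}\Big)^k. \tag{4}$$

Fix the instance and order the positions row by row. Call a position of $\Lambda$ *late* if, for some $1\le j\le k$, fewer than $\delta b^jW/(2k)$ positions of $\Lambda$ come at or after it in its block of order $j$. There are at most $\delta NW/2$ late positions. So, with probability at least $\delta/2$, the position $\xi_0$ is in $\Lambda$ and is not late. Given such a $\xi_0$, each of $\xi_1,\dots,\xi_k$ independently belongs to $\Lambda$ and comes at or after $\xi_0$ with probability at least $\delta/(2k)$. This proves (4).

Next we show that the $X_j$ are nearly independent given $\mathcal P$. Fix $j<k$, put $Y=(X_{j+1},\dots,X_k)$, and condition on $\Gamma_{j+1}$. The location of $u_0$ in $\Gamma_{j+1}$ is then uniform, and independent of the array and of $Y$. Let $O_0$ be the contents of the rows before $\Gamma_{j+1}$, and let $O_1,\dots,O_b$ be the contents of its blocks of order $j$.

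Fix $u_0$ in the $t$-th of these blocks. The rows before $u_0$ consist of $O_0,\dots,O_{t-1}$ and a part of $O_t$. Also, $X_j$ is a function of $O_t$ and the independent position $\xi_j$. So, for this $u_0$, the mutual information of $X_j$ and $Y$, given the rows before $u_0$, is at most $I(O_t;Y\mid O_0,\dots,O_{t-1})$. By the chain rule, the sum of the latter quantities over $t$ is at most the entropy of $Y$, which is at most $kH$. Averaging gives

$$I(X_j;\,X_{j+1},\dots,X_k\mid\mathcal P)\le kH/b .$$

Let $\mu_{\mathcal P}$ be the product of the conditional laws of the $X_j$ given $\mathcal P$. Summing over $j$, we see that the expected relative entropy of their joint conditional law with respect to $\mu_{\mathcal P}$ is at most $k^2H/b$. By Pinsker's inequality, the expected total variation distance is at most $\alpha/2$, provided $A\ge2k^2/\alpha^2$.

Let $\pi_{\mathcal P}$ be the pointwise minimum of $\mu_{\mathcal P}$ and the measure $\Pr(G,\ (X_0,\dots,X_k)\in\cdot\mid\mathcal P)$. By (4), its expected mass is at least $\alpha/2$. So its mass is at least $\alpha/4$ with probability at least $\alpha/4$. For such $\mathcal P$, let the rule output the frame given by Lemma 3.2, with $\beta=\beta(k,\alpha/4)$. For other $\mathcal P$ the frame is arbitrary. Then, with probability at least $2p:=\alpha\beta/4$, the event $G$ occurs and each $X_j$ meets $C_j$.

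Put $\eta=p/(k+1)$. The instance and $u_0$ determine the frame, and the column of $\xi_j$ is uniform given its row. Hence, with probability at most $\eta$, the position $\xi_j$ is in $\Lambda$, its cube meets $C_j$, and its row has fewer than $\eta W$ such positions. So the rule wins with probability at least $2p-(k+1)\eta=p$.

There are at most $e^{2NWH}$ instances. Identifying simple rules that win the same instances, we obtain a finite matrix game. By the minimax theorem, some random simple rule wins each instance with probability at least $p$. Take $\lceil2NWH/p\rceil+1$ independent copies of it. By the union bound, with positive probability every instance is won by some copy. Fix such copies and combine their lists. The bound on the length of the lists holds for $A$ large enough. □

## 4 The case of a fixed dimension

Lemma 3.3 predicts from observed data, whereas the centres $c_s$ cannot be observed. However, we only need to know on which side of each wall a centre lies. We obtain this information by induction on the dimension.

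For a round $s$ and $0\le\rho<r$, put

$$P_s(\rho)=\{x\in(1+\rho)\mathbf B:\ \langle a,x-w\rangle\le\rho-r\ \text{ for all cuts }(a,w)\text{ found so far for round }s\}.$$

These convex subsets of $2\mathbf B$ can only shrink as the method proceeds. By (3) and the definition,

$$c_s\in P_s(0),\qquad P_s(\rho)+(\rho'-\rho)\mathbf B\subseteq P_s(\rho')\quad(\rho\le\rho'). \tag{5}$$

Put $\Delta=r/(n+1)$ and $\rho_k=(n-k)\Delta$. An affine subspace $F$ of dimension $k$ is *cleared for round* $s$ if $P_s(\rho_k)\cap F=\emptyset$. Once cleared, it remains so. Finally, put

$$e_0=0,\qquad e_k=e_{k-1}+2k+\tfrac12k(k+1)+1 .$$

**Proposition 4.1** Let $0\le k\le n$ and $0<\delta<1$. There is an integer $W=O(L^{k(k+1)/2})$ such that, for each $k$-dimensional affine subspace $F$, some procedure has the following properties.

1. It can start at any round, lasts $W$ rounds, and makes $O(L^{e_k})$ marks and challenges.
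2. At its end, unless the method has stopped, $F$ is cleared for all but fewer than $\delta W$ of these rounds.

This holds whatever other marks and challenges are made in the meantime. The constants depend only on $n$ and $\delta$.

**Proof** Let $k=0$ and $F=\{q\}$. Take $W=1$. If $q\notin2\mathbf B$, there is nothing to do. Otherwise mark $q$, and make the challenge with $w_0=q$ in the same round. The resulting cut removes $q$ from $P_s(\rho_0)$, since $\rho_0<r$.

Let $k\ge1$, and identify $F$ isometrically with $\mathbb R^k$. Let $\mathcal Q$ consist of the cubes of a grid of side $\Delta/\sqrt k$ in $F$ that are contained in $2\mathbf B$. Then $|\mathcal Q|\le e^H$ for some $H=O(L)$ that does not depend on $F$. By (5), if $F$ is not cleared for round $s$, then $P_s(\rho_{k-1})\cap F$ contains a cube of $\mathcal Q$. In particular, we may assume $\mathcal Q\ne\emptyset$.

Take $\eta$ and $N=O(L^k)$ from Lemma 3.3. Let $W'$ be the duration given by the induction hypothesis for $k-1$ and $\eta/(k+1)$. Put $W=NW'$, and divide the $W$ rounds into $N$ phases of $W'$ rounds. The procedure builds an $N\times W'$ array, with one position for each round. In phase $u$ it does the following.

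(a) It obtains $\mathcal L_u$ from the previous rows by Lemma 3.3. In the first round of the phase, it marks those apexes of frames of $\mathcal L_u$ that lie in $2\mathbf B$.

(b) For each wall of each frame in $\mathcal L_1\cup\dots\cup\mathcal L_u$, it runs the procedure of dimension $k-1$. All these procedures run simultaneously, over the $W'$ rounds of the phase.

(c) When they have ended, it fills row $u$. If $F$ is not cleared for round $s$, the corresponding entry is a cube of $\mathcal Q$ contained in $P_s(\rho_{k-1})\cap F$. Otherwise the entry is arbitrary.

After the last phase, call one of the $W$ rounds *live* if $F$ is currently not cleared for it. For a live round $s$, let $w_s$ be the centroid of $P_s(\rho_{k-1})\cap F$. The procedure ends with the following loop.

(d) As long as some challenge can be formed from live rounds $s_0\le\dots\le s_k$ and their centroids, it makes this challenge and updates the sets.

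Each challenge in (d) cuts one of the sets $P_s(\rho_{k-1})\cap F$ through or beyond its centroid. By Grünbaum's inequality, the $k$-dimensional volume of this set falls to at most $1-1/e$ times its previous value. While $s$ is live, the set contains a cube of $\mathcal Q$. Hence (d) ends after $O(WL)$ challenges.

Suppose that at least $\delta W$ rounds are live at the end, and let $\Lambda$ be the set of their positions. Lemma 3.3 gives a phase $u_0$ and a frame of $\mathcal L_{u_0}$ satisfying (∗). Let $q$ be its apex.

Fix $j$. Some phase $u\ge u_0$ contains at least $\eta W'$ live rounds whose cubes meet $C_j$. By (b), at the end of that phase each of the $k+1$ walls was uncleared for fewer than $\eta W'/(k+1)$ of its rounds. So, for one of these live rounds, say $s_j$, all the walls were cleared.

At the end of phase $u$, the convex set $P_{s_j}(\rho_{k-1})\cap F$ therefore met $C_j$ and met no wall. Thus it was contained in $C_j$, and it has only shrunk since. In particular, the final centroid $w_{s_j}$ belongs to $C_j$.

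By Lemma 3.1, $q\in\operatorname{conv}\{w_{s_0},\dots,w_{s_k}\}\subseteq2\mathbf B$. So $q$ was marked in the first round of phase $u_0$, which is no later than any $s_j$. After reordering the rounds we have a challenge, which contradicts the termination of (d).

It remains to count. We have $W=NW'=O(L^{k(k+1)/2})$, and each list has $O(WL)$ frames. So (b) runs $O(N^2WL)$ procedures of dimension $k-1$ in total. Their cost dominates that of (a) and (d), and this gives the recursion for $e_k$. □

**Theorem 4.1** For every $n\ge1$ there is a constant $C_n$ with the following property. For every convex body $K\subseteq\mathbf B$ and every $0<\varepsilon\le1/3$, some deterministic method finds an $\varepsilon$-solution for each $f\in\mathcal S(K)$ with at most

$$C_n\big(\log\tfrac1\varepsilon\big)^{(n+3)^3/6}$$

oracle calls.

**Proof** Run the procedure of Proposition 4.1 with $F=\mathbb R^n$ and $\delta=1/2$. Since $c_s\in P_s(0)=P_s(\rho_n)$, the space $\mathbb R^n$ is never cleared for any round. So the method must stop at a test, and its output is an $\varepsilon$-solution. Each mark or challenge costs $O(L^2)$ calls, and

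$$e_n+2=\tfrac16(n^3+9n^2+14n+12)\le\tfrac16(n+3)^3 .\qquad\square$$

**Corollary 4.1** Let $f\in\mathcal S(K)$ and let $\kappa,\omega\in(0,1/3]$ be given. Suppose that every $\kappa$-stationary point $p$ satisfies $f(p)\le\min_Kf+\omega$. Then a point $x\in K$ with $f(x)\le\min_Kf+2\omega$ can be found with at most $C_n(\log\frac1{\kappa\omega})^{(n+3)^3/6}$ calls.

**Proof** Apply Theorem 4.1 with $\varepsilon=\min(\kappa,\omega)$, and use that $f$ is $1$-Lipschitz. □

Global minimization does need an additional hypothesis, since a function of $\mathcal S(K)$ can be constant outside a small unknown ball.

## 5 Dependence on the dimension

We now show that the exponent in Theorem 4.1 cannot be bounded independently of $n$. This is in contrast with Remark 2.1.

**Theorem 5.1** There is an absolute constant $C$ with the following property. Let $n\ge2$, $\ell\ge1$ and
$$N=\sum_{i=0}^{n-1}\binom{\ell}{i},\qquad\log\frac1\varepsilon\ge Cn\ell\log(nN).$$
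Consider any deterministic or randomized method that makes at most $N-2$ calls. Then there is $f\in\mathcal S(\mathbf B)$, with a $1$-Lipschitz gradient, for which the method returns an $\varepsilon$-solution with probability at most $1/3$.

We construct a random function whose centres visit the leaves of a binary tree. Each level set is a union of convex pieces. The pieces that reach further into the future are thinner, and they are hidden by the others.

Put $M=100n^3N^2$. A node $v$ of depth $h$ has *radius* $R(v)=M^{-1}(2M^{n+1})^{-h}$ and an *anchor* $z(v)\in\mathbb R^n$. Let $\varrho$ be the radius at depth $\ell$. The root has depth $0$ and anchor $0$. The tree is generated with a stack $(v_1,\dots,v_p)$, which initially holds the root, by two moves.

- *Split.* If $p<n$ and $v_p$ has depth less than $\ell$, replace $v_p$ by its right child at position $p$ and its left child at position $p+1$. The left child keeps the anchor of its parent. The right child $v$ has this anchor shifted by $M^{n+1}R(v)\,u(v)$, where $u(v)$ is a new independent uniform vector in $\mathbf B$.
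- *Pop.* Otherwise $v_p$ is a leaf. Remove it if $p>1$, and finish if $p=1$.

By Pascal's recursion there are $N$ leaves. Let $z^1,\dots,z^N$ be their anchors, in the order of visit. Every node has the anchor of its first leaf. For $k\ge2$, leaf $k$ is the first leaf of exactly one right child, whose random vector we denote by $u^k$. Thus $z^k$ depends only on $u^2,\dots,u^k$.

For a child $v'$ of $v$ we have

$$B(z(v'),M^nR(v'))\subseteq B(z(v),R(v)). \tag{6}$$

Write $z_j=z(v_j)$ and $R_j=R(v_j)$. The node $v_j$ has depth at least $j-1$, so $M^jR_j\le1$. If $j<i\le p$, then $v_j$ is a right child, and $v_i$ is its left sibling or a descendant of that sibling. By (6),

$$|z_j-z_i-M^{n+1}R_j\,u(v_j)|\le R_j. \tag{7}$$

To a list of pairs $(z_j,R_j)$, $1\le j\le p$, we associate the *pieces*

$$A_i=\operatorname{conv}\bigcup_{j=i}^pB(z_j,M^iR_j),\qquad1\le i\le p .$$

We carry out each move in two *steps* of unit duration. In each step the data change linearly in time.

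- *Split, first step.* Append the pair $(z_p,R_p/M)$ at position $p+1$, which does not change the union of the pieces. Then move the pair at position $p$ to that of the right child.
- *Split, second step.* Decrease the radius at position $p+1$ to that of the left child.
- *Pop, first step.* Decrease the radius of the ball $A_p$ from $M^pR_p$ to $M^{p-1}R_p$, leaving the other pieces fixed. Then discard $A_p$, which now lies in $A_{p-1}$.
- *Pop, second step.* In the remaining pieces, move the pair at position $p$ to $(z_{p-1},R_{p-1})$. Then drop it.

We add a final step in which nothing moves. The total duration is $T=4(N-1)+1$.

During every step the pieces shrink. For a split this follows from (6). In the second step of a pop, the moving ball approaches a ball that belongs to the piece. Let $c(t)$ be the centre at the last position at time $t$. The map $c$ is $1$-Lipschitz, and every piece at time $t$ contains $B(c(t),\varrho)$.

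Thicken each piece by $\frac\varrho2(1-t/T)\mathbf B$, and let $S(t)$ be the union of the thickened pieces. Then $S(0)=(1+\varrho/2)\mathbf B$. On $S(0)$ define

$$g(y)=-\max\{t\in[0,T]:y\in S(t)\}.$$

Because of the thickening, $g$ is Lipschitz with constant $G=2T/\varrho$. Put $\sigma=\varrho/(8G)$, and let $F(x)$ be the average of $g$ over $B(x,\sigma)$.

The gradient of $F$ is the average of $\nabla g$. Comparing two balls shows that it is Lipschitz with constant $G_1=2nG/\sigma$. Finally, put

$$f=F/G_1\ \text{ on }\mathbf B,\qquad\varepsilon_0=\frac{\varrho}{12G_1}=\frac{\varrho^4}{768\,nT^2}.$$

Then $\varepsilon_0\le\sigma$ and $\log(1/\varepsilon_0)<Cn\ell\log(nN)$ for an absolute constant $C$.

**Lemma 5.1** The function $f$ belongs to $\mathcal S(\mathbf B)$ and has a $1$-Lipschitz gradient. If $\varepsilon<\varepsilon_0$, every $\varepsilon$-solution lies within distance $2\sigma$ of $S(T)$.

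**Proof** The bounds on $f$ and on its gradient follow from the choice of $G_1$.

Let $g$ be differentiable at $y$, put $t=-g(y)$, and let $|c'-c(t)|\le\varrho/2$. The point $y$ belongs to a thickened piece at time $t$; if $t<T$, we take it from the step that continues after $t$. This piece is convex and contains $B(c',\varrho/2)$. So it contains the ball of radius $s\varrho/2$ about $y+s(c'-y)$, for $0\le s\le1$.

Within a step, the support function of a thickened piece changes at rate at most $3$. Hence, if $t<T$ and $s$ is small, the point $y+s(c'-y)$ stays in the piece for a further time $s\varrho/6$. We conclude that

$$\langle\nabla g(y),y-c'\rangle\ge0,\qquad\text{and}\qquad\langle\nabla g(y),y-c'\rangle\ge\varrho/6\ \text{ if }y\notin S(T).$$

Let $-T\le\lambda\le0$, and let $x\in\mathbf B$ satisfy $|F(x)-\lambda|\le\sigma G$. For $|\xi|\le\sigma$, take $y=x+\xi$ and $c'=c(-\lambda)+\xi$. Then $|c'-c(-g(y))|\le2\sigma G+\sigma\le\varrho/2$. Averaging over $\xi$ gives

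$$\langle\nabla F(x),\,x-c(-\lambda)\rangle\ge0, \tag{8}$$

and the left side is at least $\varrho/6$ if $B(x,\sigma)\cap S(T)=\emptyset$.

By (8), on a segment starting at $c(-\lambda)$, the function $F$ cannot return to the level $\lambda$ after exceeding it. So $\mathrm{lev}_\lambda F$ is st-sh whenever it is nonempty. For other $\lambda$ the level set is empty or equals $\mathbf B$.

Taking $\lambda=F(x)$, we see that a point $x$ with $B(x,\sigma)\cap S(T)=\emptyset$ is not $\varepsilon$-stationary when $\varepsilon<\varepsilon_0$. Since $\varepsilon_0\le\sigma$, the last assertion follows. □

Let $t_k$ be the time at which the pop of leaf $k$ begins, and put $t_N=T-1$. Fix $k$. In a step contained in $[0,t_k]$, call a position or a piece *known* if it involves only anchors among $z^1,\dots,z^k$. For $t\le t_k$, let $S^k(t)\subseteq S(t)$ be the union of the thickened known pieces. This set depends only on $u^2,\dots,u^k$.

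**Lemma 5.2** Let $2\le k\le N$, and let $x$ be a measurable function of $u^2,\dots,u^{k-1}$. With probability at least $1-30n^3N/M$,

$$B(x,2\sigma)\cap S(t)\subseteq S^k(t)\quad\forall t\le t_k,\qquad\qquad B(x,2\sigma)\cap S(t_k)=\emptyset. \tag{9}$$

**Proof** We use the following fact. A uniform vector in $\mathbf B$ lies within distance $\zeta$ of a given hyperplane with probability at most $n\zeta$. Indeed, the density of one coordinate is at most $n/2$.

Consider a step in $[0,t_k]$, with positions $1,\dots,p$. The known positions form a final segment $q,\dots,p$, and $A_q$ is a known piece. The unknown positions hold right children at rest, with one exception: the first step of a split that creates an unknown right child. In that step the only known piece is the last ball, which does not move, and all the pieces shrink. So it suffices there to apply the argument below to the stack just before the split.

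Let $y\in B(x,2\sigma)$ lie in the thickening of an unknown piece $A_i$, $i<q$, at some time of the step. Both $x$ and $y$ are within distance $\varrho$ of one point of $A_i$, and all the radii $R_j$ are at least $\varrho$. So there are convex weights $\alpha_j$, vanishing for $j<i$, such that both points are within distance $2M^i\sum_j\alpha_jR_j$ of $\sum_j\alpha_jz_j$. Put

$$w=\sum_{j\ge q}\alpha_jz_j+\Big(\sum_{j<q}\alpha_j\Big)z_p,\qquad a=M^q\sum_{j\ge q}\alpha_jR_j,\qquad b=M^{n+1}\sum_{j<q}\alpha_jR_j .$$

Then $B(w,a)\subseteq A_q$. The centre $z_p$ is a convex combination of anchors of known nodes on the stack, so (7) applies to it. Hence both $x$ and $y$ have the form

$$w+\sum_{j<q}\alpha_jM^{n+1}R_j\,u(v_j)+e,\qquad|e|\le\frac{2a+3b}{M}.$$

If $b\le a/2$, this gives $|y-w|\le a$, and so $y\in A_q$.

If $b>a/2$, then $|e|\le7b/M$. Divide the representation of $x$ by $b$. We find that a convex combination of the unknown vectors $u(v_j)$ is within distance $7/M$ of the span of the vectors $x-z$, where $z$ runs over the known anchors of the step. One of the weights is at least $1/n$. The corresponding $u(v_j)$ is therefore within distance $7n/M$ of the span of these vectors $x-z$ and the other unknown vectors.

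At most $n$ anchors occur in the step, so this span has dimension at most $n-1$. It is independent of $u(v_j)$, and it does not depend on $y$ or on the time. Summing over $j$, the second case occurs somewhere in the step with probability at most $7n^3/M$. There are at most $4N$ steps, so the inclusion in (9) fails with probability at most $28n^3N/M$.

At time $t_k$, the set $S^k(t_k)$ is a single ball about $z^k$. Let $v$ be the right child whose first leaf is leaf $k$. If $B(x,2\sigma)$ meets this ball, then $|x-z^k|\le2M^nR(v)$. So $u^k$ is within distance $2/M$ of a point determined by $u^2,\dots,u^{k-1}$. This has probability at most $2n/M$, and the lemma follows. □

**Proof of Theorem 5.1** By averaging, it suffices to consider a deterministic method and the random function $f$. We may assume that it makes exactly $N-2$ calls. Denote its queries by $x_2,\dots,x_{N-1}$ and its output by $x_N$.

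Consider a simulated run, in which the query $x_k$ is answered with $g(y)$ replaced by
$$g^k(y)=-\sup\big(\{0\}\cup\{t\le t_k:y\in S^k(t)\}\big).$$
A fixed answer is given if the resulting function is not differentiable at $x_k$. In this run, $x_k$ depends only on $u^2,\dots,u^{k-1}$. By Lemma 5.2, with probability at least $1-30n^3N^2/M>2/3$, relation (9) holds at $x_k$ for every $k$.

In that case $g^k=g$ on $B(x_k,2\sigma)$ for each $k$. So the simulated run coincides with the true one. Moreover, $B(x_N,2\sigma)$ does not meet $S(t_N)\supseteq S(T)$. Since $\varepsilon<\varepsilon_0$, Lemma 5.1 shows that $x_N$ is not an $\varepsilon$-solution. □

**Corollary 5.1** Let $n\ge2$, and consider methods that find an $\varepsilon$-solution with probability at least $1/2$ for every $f\in\mathcal S(\mathbf B)$ with a $1$-Lipschitz gradient.

1. For all sufficiently small $\varepsilon$, depending on $n$, they need at least $c_n(L/\log L)^{n-1}$ calls in the worst case, where $c_n>0$.
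2. If $L\ge C'n^3$, where $C'$ is an absolute constant, they need at least $2^{n-1}-1$ calls in the worst case.

**Proof** For the first assertion, take $\ell=\lfloor c_n'L/\log L\rfloor$ with a small $c_n'>0$, and use $\binom{\ell}{n-1}\le N\le(\ell+1)^{n-1}$. For the second, take $\ell=n-1$, so that $N=2^{n-1}$. □

**Remark 5.1** For fixed $n\ge2$, the oracle complexity of $\mathcal S(\mathbf B)$ is thus bounded by a power of $\log(1/\varepsilon)$, and the infimum of the admissible exponents lies between $n-1$ and $(n+3)^3/6$. We do not know its exact value. We also do not know whether the total running time can be made polylogarithmic.
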